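# Symbolic Models for Infinite Chains of Rational Linear Systems: An Arithmetic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a bi-infinite chain of identical linear subsystems with rational coefficients has symbolic models of every precision, for all state boxes and all finite rational input alphabets. A symbolic model is here a deterministic network of automata of uniformly bounded size, which receives the same inputs as the chain and tracks its state while that state stays in the box. For every interaction range $r$ at least that of the chain, such models exist if and only if the symbol of the chain is power bounded at almost every frequency and every undamped mode satisfies an integrality condition depending on $r$. In that case, identical automata with the optimal order of states suffice. The criterion is arithmetic: among chains whose free responses have identical norms, some need strictly longer links in the model than in the plant, and others admit no range at all. The construction also gives symbolic models for a road traffic network whose gains equal one.

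## 1. Introduction

Infinite networks describe large interconnected systems without reference to their size. A symbolic model of such a network replaces each subsystem by a finite automaton, so that discrete synthesis methods can be used. The model is scale-free if the size of each automaton and the length of its links are bounded over the whole network.

Liu, Noroozi and Zamani [1] construct symbolic models of any precision for infinite networks of incrementally input-to-state stable subsystems. They require gain operators of spectral radius less than one, so that rounding errors are damped. Conservation laws violate this requirement. For example, their traffic network has gains equal to one as soon as its uncontrolled exits are closed. This raises a question: *which networks have scale-free symbolic models when errors are not uniformly damped, and can the model keep the links of the plant?*

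In this paper, we answer the question for chains of identical linear subsystems with rational coefficients and finite rational input alphabets, and for deterministic models driven by the inputs of the plant. Let $A(w)$ be the symbol of the chain, and let $r$ be at least its interaction range. We prove that models of range $r$ exist for all state boxes, alphabets and precisions exactly when two conditions hold (Theorem 11). First, $A(w)$ is power bounded for almost every $w$ on the unit circle. Second, whenever $|z|=|w|=1$ and $z$ is an eigenvalue of $A(w)$,

$$|z|_*\le\max\{|w|_*,\,|w|_*^{-1}\}^{\,r}$$

for every non-archimedean absolute value $|\cdot|_*$ on $\mathbb Q(z,w)$. This inequality can be read as a $p$-adic Courant–Friedrichs–Lewy condition: the digits generated by an undamped mode must not travel faster than the model can communicate.

Sufficiency is proved by feeding rounding errors back through an integer filter. Necessity rests on a combinatorial property of all chains of finite automata (Proposition 10). It therefore applies to models that use no grid and whose automata differ from site to site.

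**Related Works.** The approximately bisimilar models in [2] and the models of infinite networks in [1], [3] rely on incremental stability. This assumption can be avoided with nondeterministic over-approximations [4], which need not track trajectories. It can also be relaxed to stabilizability by correcting the concrete input through feedback [5], which a fixed finite alphabet generally does not permit. Fan and Tarraf [6] study finite bisimulations of a single linear system with a finite alphabet, with constructions in the Schur stable case. We know of no earlier necessary and sufficient condition for the models considered here.

Feedback of rounding errors is the principle of sigma-delta quantization [7] and has been applied to graph filters [8]. Bounded deviation between discrete and continuous diffusion is known on lattices and tori [9], [10]. Our summability estimate and our treatment of self-reciprocal factors adapt arguments of Lind, Schmidt and Verbitskiy [11]. The proof of necessity combines crossing sequences [12] with geometrically growing epochs, as in the chronogram method [13].

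## 2. Preliminaries

*Notation:* We write $[a;b]$ and $[a;b)$ for intervals of integers, $\mathbb T$ for the complex unit circle, and $|\cdot|$ for the infinity norm on $\mathbb R^n$. For a sequence $x=(x_i)$, put $\|x\|=\sup_i|x_i|$. The same notation is used for the induced operator norm. Euclidean norms carry the subscript 2. The shift is $(Sx)_i=x_{i-1}$. If $B(w)$ is a matrix of Laurent polynomials, then $\|B(S)\|$ is at most the sum of the absolute values of all its coefficients. A matrix is *power bounded* if its nonnegative powers form a bounded set.

### 2.1. Infinite networks

**Definition 1.** Let $r_0\ge1$ and $A_j\in\mathbb Q^{n\times n}$ for $|j|\le r_0$. The *chain* $\Sigma$ is the network

$$x_i(t+1)=\sum_{|j|\le r_0}A_jx_{i-j}(t)+u_i(t),\qquad i\in\mathbb Z.\tag{1}$$

Its *symbol* is $A(w)=\sum_jA_jw^j$, and we put $\mathbf A=A(S)$. Given a box $X=[-R,R]^n$ and a finite alphabet $U\subset\mathbb Q^n$, a finite or infinite trajectory is *admissible* if all $x_i(t)$ lie in $X$ and all $u_i(t)$ lie in $U$.

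A rational input matrix can be absorbed into $U$.

### 2.2. Symbolic models

**Definition 2.** Consider a set $Q$ with $N$ elements, output maps $h_i:Q\to\mathbb R^n$, and transitions

$$q_i(t+1)=F_i\big(q_{i-r}(t),\dots,q_{i+r}(t),u_i(t)\big)\in Q.$$

They form a *symbolic model* of $(\Sigma,X,U)$ with *range* $r$, *size* $N$ and *precision* $\varepsilon$ if, for every $x(0)\in X^{\mathbb Z}$, there is $q(0)\in Q^{\mathbb Z}$ such that

$$|x_i(t)-h_i(q_i(t))|\le\varepsilon\qquad\text{for all }i,t$$

along every admissible trajectory from $x(0)$. The model is *homogeneous* if $F_i$ and $h_i$ do not depend on $i$.

**Remark 3.** Let $V(x,q)$ be the supremum of the output mismatch over all admissible trajectories from $x$, with the model started at $q$. This function does not increase when both networks receive the same input and the concrete state remains in $X^{\mathbb Z}$. On these transitions it is an alternating simulation function in the sense of [1], in both directions. Conversely, the error estimate in [1] holds for every abstract successor, so fixing one successor of each transition gives a deterministic tracking model.

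We do not assume that $X^{\mathbb Z}$ is invariant. For safety synthesis, choose $X$ so large that one step from the safe set cannot leave $X^{\mathbb Z}$. By induction, inputs that keep the model output $\varepsilon$-inside the safe set then keep the chain safe. ⋄

### 2.3. Undamped modes

**Definition 4.** Let $\chi(z,w)=\det(zI-A(w))$. An *undamped mode* is a zero of $\chi$ in $\mathbb T^2$. A polynomial is *$r$-causal* if it has the form

$$P(z,w)=\sum_{s=0}^mc_s(w)z^{m-s},\qquad c_0=1,\qquad c_s(w)=\sum_{|j|\le rs}c_{s,j}w^j,\quad c_{s,j}\in\mathbb Z.\tag{2}$$

Products of $r$-causal polynomials are $r$-causal. Our criterion consists of two conditions:

- **(C1)** $A(w)$ is power bounded for almost every $w\in\mathbb T$.
- **(C2)** Every undamped mode is a zero of some $r$-causal polynomial.

The next result identifies (C2) with the inequality in the introduction.

**Proposition 5.** *Let $r\ge1$. A pair $(z,w)$ of nonzero complex numbers is a zero of an $r$-causal polynomial if and only if*

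$$|z|_*\le\max\{|w|_*,|w|_*^{-1}\}^r\tag{3}$$

*for every non-archimedean absolute value on $\mathbb Q(z,w)$.*

*Proof.* If (3) fails, the term $z^m$ in (2) has strictly larger absolute value than every other term. Hence $P(z,w)\ne0$.

Conversely, suppose that no $r$-causal polynomial vanishes at $(z,w)$. The ring $\mathcal R=\mathbb Z[w^j/z:|j|\le r]$ is Noetherian, with fraction field $\mathbb Q(z,w)$. The ideal generated by the elements $w^j/z$ consists of the integer combinations of $w^jz^{-s}$ with $s\ge1$ and $|j|\le rs$. By assumption it does not contain $-1$, so it lies in a nonzero maximal ideal $\mathfrak m$.

A Noetherian local domain that is not a field is dominated by a discrete valuation ring of its fraction field [14]. Applying this to $\mathcal R_{\mathfrak m}$ gives an absolute value with $|w^{\pm r}/z|_*<1$. Thus (3) fails. ∎

## 3. Construction of Symbolic Models

In this section, each automaton stores a grid point and a bounded number of past rounding errors.

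**Definition 6.** Fix $\varepsilon>0$, an $r$-causal polynomial (2) with $r\ge r_0$, a common denominator $D$ of the entries of the $A_j$, and $\eta>0$ with $U\subset\eta\mathbb Z^n$. Put $v(t)=0$ for $t<0$. Given $y(0)\in(\eta\mathbb Z^n)^{\mathbb Z}$, define

$$y_i(t+1)\in\eta\mathbb Z^n,\qquad v_i(t)\in\tfrac\eta D\{0,\dots,D-1\}^n$$

by

$$y(t+1)+v(t)=\mathbf Ay(t)+u(t)-\sum_{s=1}^mc_s(S)v(t-s).\tag{4}$$

The entries on the right lie in $\frac\eta D\mathbb Z$, so this decomposition exists and is unique.

Automaton $i$ stores its output $y_i(t)$ and the residuals $v_j(t-s)$ with $1\le s\le m$ and $|j-i|\le r(s-1)$. A computed output outside $[-R-\varepsilon,R+\varepsilon]^n$ is reset to zero.

The automata within distance $r$ of $i$ jointly hold every $v_j(t-s)$ with $|j-i|\le rs$. Automaton $i$ reads each such value from one fixed holder, and can then evaluate (4) and update its copies. The network is therefore homogeneous, has range $r$, and has size at most

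$$\big(2(R+\varepsilon)/\eta+1\big)^nD^{nrm^2}.\tag{5}$$

The response of the chain to a residual is described by

$$G_k(w)=\sum_{s=0}^{\min\{k,m\}}c_s(w)A(w)^{k-s},\qquad k\ge0.$$

**Theorem 7.** *Suppose that, for some real polynomial $g$ with $g(0)=1$,*

$$C_0:=\sup_{t\ge0}\|\mathbf A^tg(S)\|<\infty,\qquad C_1:=\sum_{k\ge0}\|G_k(S)\|<\infty.\tag{6}$$

*If $(C_0+C_1)\eta\le\varepsilon$, then Definition 6 gives a symbolic model of precision $\varepsilon$.*

*Proof.* We first find $\xi\in([0,\eta]^n)^{\mathbb Z}$ such that all entries of

$$y(0):=x(0)-g(S)\xi$$

lie in $\eta\mathbb Z$. Put $\xi_i=0$ for $i<-L$. Since $g(0)=1$, we can choose $\xi_{-L},\xi_{-L+1},\dots$ successively to meet the requirement at all $i\ge-L$. A pointwise subsequential limit as $L\to\infty$ meets it everywhere.

As long as no reset occurs, subtracting (4) from (1) and iterating gives

$$x(t)-y(t)=\mathbf A^t\big(x(0)-y(0)\big)+\sum_{k=0}^{t-1}G_k(S)v(t-1-k).\tag{7}$$

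The norm of the right side is at most $(C_0+C_1)\eta\le\varepsilon$. By induction, no reset occurs along an admissible trajectory. ∎

### 3.1. Design of the filter

We now derive (6) from (C1) and (C2). The first step is a one-sided version of [11, Lemma 3.1].

**Proposition 8.** *Let $f,P\in\mathbb C[w^{\pm1}][z]$. Suppose that $f$ is monic in $z$ and has no zero with $|z|>1$, $|w|=1$, and that $P$ vanishes at every zero of $f$ in $\mathbb T^2$. Then, for large $M$, the expansion*

$$P^M/f=\sum_{k,j}a_{k,j}z^{-k}w^j,\qquad |z|>1,\ |w|=1,$$

*has absolutely summable coefficients.*

*Proof.* We use the Łojasiewicz inequality [15, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\kappa\le C|f_1|$ for some $C$ and some integer $\kappa\ge1$. It gives $|P|^\kappa\le C|f|$ on $\{1\le|z|\le2,\ |w|=1\}$.

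Take $M\ge3\kappa+2$. Every derivative of $P^M/f$ of order at most two in $\arg z$ and $\arg w$ has the form $P^{M-2}H/f^3$, with $H$ a Laurent polynomial. These derivatives are thus bounded for $1<|z|\le2$, $|w|=1$. By Parseval's identity,

$$\sum_{k,j}(1+k^2+j^2)^2|a_{k,j}|^2\rho^{-2k}$$

is bounded for $1<\rho\le2$. Let $\rho\downarrow1$ and apply the Cauchy–Schwarz inequality, using $\sum_{k,j}(1+k^2+j^2)^{-2}<\infty$. ∎

**Proposition 9.** *Under (C1) and (C2), there are an $r$-causal polynomial $P$ and a real polynomial $g$ with $g(0)=1$ for which (6) holds.*

*Proof.* By (C1) and continuity, $A(w)$ has spectral radius at most one for every $w\in\mathbb T$. Factor $\chi$ in $\mathbb Q[w^{\pm1}][z]$ into irreducible factors monic in $z$. Call a factor *conservative* if it has infinitely many zeros in $\mathbb T^2$.

*Step 1: conservative factors.* Let $p$ be conservative, of degree $k$ in $z$, and put $p^*=z^kp(1/z,1/w)$. On $\mathbb T^2$ we have $p^*=z^k\bar p$. Hence $p$ and $p^*$ have a common root for infinitely many $w$. They are therefore not coprime over $\mathbb Q(w)$, and $p$ divides $p^*$.

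Suppose that $w\in\mathbb T$ and $p(z,w)=0$. Then $p^*(z,w)=0$. Since $p^*(0,w)=1$, it follows that $z\ne0$ and $p(1/\bar z,w)=0$. Both $z$ and $1/\bar z$ lie in the closed unit disc, so $|z|=1$.

Choose a transcendental $w_0\in\mathbb T$ and a root $z_0$ of $p(\cdot,w_0)$. The pair $(z_0,w_0)$ is an undamped mode, so some $r$-causal polynomial vanishes there. Since $p(\cdot,w_0)$ is the minimal polynomial of $z_0$ over $\mathbb Q(w_0)\cong\mathbb Q(w)$, the factor $p$ divides that polynomial. By Gauss's lemma, $p\in\mathbb Z[w^{\pm1}][z]$.

*Step 2: choice of $P$.* The other factors contribute finitely many undamped modes. By Step 1 and (C2), a finite product $P_0$ of $r$-causal polynomials therefore vanishes at all undamped modes. Put $P=P_0^M$. For $|z|>1$ and $|w|=1$,

$$\sum_{k\ge0}G_k(w)z^{-k}=z^{1-m}\,\frac{P(z,w)}{\chi(z,w)}\,\operatorname{adj}(zI-A(w)).$$

Proposition 8 gives $C_1<\infty$ for large $M$.

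*Step 3: choice of $g$.* Let $\chi_0$ be the product of the distinct conservative factors. Let $\chi_1$ be the product of the other factors, with multiplicities. Unimodular eigenvalues of a power bounded matrix are semisimple. Thus $\chi_0(A)\chi_1(A)=0$ for almost every $w\in\mathbb T$, and hence identically.

Since $\chi_0$ and $\chi_1$ are coprime over $\mathbb Q(w)$, there are $f_0,f_1\in\mathbb Q[w^{\pm1}][z]$ with

$$f_0\chi_1+f_1\chi_0=g_0\in\mathbb Q[w^{\pm1}]\setminus\{0\}.$$

Put $B_0=(f_0\chi_1)(A)$ and $B_1=(f_1\chi_0)(A)$. Then

$$B_0+B_1=g_0I,\qquad\chi_0(A)B_0=0,\qquad\chi_1(A)B_1=0.$$

Because $zI-A$ divides $\chi_1(z,w)I-\chi_1(A)$, we have

$$\sum_{t\ge0}A^tB_1z^{-t-1}=H/\chi_1$$

for a Laurent polynomial matrix $H$. Choose a nonzero real polynomial in $w$ that vanishes at the finitely many zeros of $\chi_1$ in $\mathbb T^2$. By Proposition 8, some power $g_1$ of it makes $\|(g_1A^tB_1)(S)\|$ bounded in $t$.

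If $\chi_0=1$, then $B_0=0$, and we put $\Delta=1$. Otherwise, let $k$ be the degree of $\chi_0$ in $z$ and let $\Delta\in\mathbb Z[w^{\pm1}]\setminus\{0\}$ be its discriminant. Division with remainder gives

$$z^t\equiv\sum_{l<k}b_{t,l}(w)z^l\pmod{\chi_0},\qquad b_{t,l}\in\mathbb Z[w^{\pm1}].$$

For $w\in\mathbb T$, all roots of $\chi_0$ are unimodular. Evaluating at these roots and applying Cramer's rule to the resulting Vandermonde system gives $|\Delta b_{t,l}|\le(k!)^2$ on $\mathbb T$.

The coefficients of $\Delta b_{t,l}$ are integers. The sum of their absolute values is therefore at most the sum of their squares, which is at most $(k!)^4$. Since $A^tB_0=\sum_lb_{t,l}A^lB_0$, the norms $\|(\Delta A^tB_0)(S)\|$ are bounded in $t$.

Hence $g=g_0g_1\Delta$ satisfies $C_0<\infty$. Multiplication by a suitable real monomial makes it a polynomial with $g(0)=1$. ∎

## 4. Characterization Result

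In this section, we show that no model can overcome a failure of (C1) or (C2).

### 4.1. Collisions in chains of automata

Consider automata with $N\ge2$ states, driven by bits:

$$p_i(t)=\Phi_i\big(p_{i-r}(t-1),\dots,p_{i+r}(t-1),b_i(t)\big),\qquad t\ge0.\tag{8}$$

Once $p(-1)$ is fixed, each bit array $b$ determines a *run* $p$. Fix a real $\beta$ with $r|\beta|<1$, and define the tilted time $\tau(t,i)=t+\beta i$.

Simple counting shows that some different bit arrays lead to the same configuration. We need two such arrays whose earliest difference, measured by $\tau$, is a *single* bit.

**Proposition 10.** *There is an integer $L=L(N,r,\beta)$ such that, for all maps $\Phi_i$ and every $p(-1)$, there are bit arrays $b,b'$ supported in $[0;L)^2$ with the following properties.*

*(i) Their runs coincide outside $[0;L)^2$.*

*(ii) They differ at a point $o$, and every other point at which the bits or the runs differ has $\tau>\tau(o)$.*

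*Proof.* From $(t-1,j)$ to $(t,i)$ with $|i-j|\le r$, the tilted time increases by at least $1-r|\beta|>0$ and by less than 2. Put $c=\lceil r/(1-r|\beta|)\rceil$. A bit at $(t,i)$ can then affect the state at another point $(t',i')$ only if

$$\tau(t',i')>\tau(t,i)\qquad\text{and}\qquad|i'-i|\le c\big(\tau(t',i')-\tau(t,i)\big).\tag{9}$$

Choose integers $K\ge24r\log_2N$ and $J>72c\log_2N$. Put $W=4cK^J$ and $L=K^J+2W+1$. Define the *depth* of a point by $\sigma=K^J+W-\tau$. A *column* is the set of points with a given spatial index.

*Free bits.* For each level $j\in[1;J]$, divide $[0;W]$ into $K^{J-j}$ blocks of length $4cK^j$, with consecutive blocks sharing an endpoint. The *free points of level $j$* are the points in the middle columns of these blocks whose depth lies in $[K^{j-1},K^j)$. They belong to $[0;L)^2$, and each level has

$$K^{J-j}(K^j-K^{j-1})\ge K^J/2$$

of them. Thus at least $2^{JK^J/2}$ bit arrays are supported on free points.

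*Records.* For each such array, record the following states of its run:

- the states at all points with $-2\le\sigma<0$;
- for each level $j$, the states at points with $0\le\sigma<K^{j-1}$ that lie within distance $r$ of an end column of a level-$j$ block.

By (9), a state in the first group can depend on the array only if its column is within distance $2cK^J$ of $[0;W]$. There are at most $18cK^J$ such points. The second group has at most

$$(K^{J-j}+1)(2r+1)K^{j-1}\le6rK^{J-1}$$

points per level. The number of records is therefore at most

$$N^{18cK^J+6rJK^{J-1}}<2^{JK^J/2}.$$

Hence two different arrays $b,b''$ have the same record.

Their runs agree at every point of negative depth. For $-2\le\sigma<0$ this is part of the record. For $\sigma<-2$ it follows by induction on $t$, since the bit vanishes and all states read in (8) have negative depth.

*Splicing.* Let $j$ be the largest level at which $b$ and $b''$ differ. Choose a level-$j$ block $[\ell;\ell']$ containing such a difference. The two runs agree at all times on the columns within distance $r$ of $\ell$ or $\ell'$:

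- For $\sigma<0$, this was just proved.
- For $0\le\sigma<K^{j-1}$, it is part of the record.
- For $\sigma\ge K^{j-1}$, only bits of level at least $j$ can affect the point. Those above level $j$ agree. Those of level $j$ are at least $2cK^j-r\ge cK^j$ columns away, which is too far by (9).

Let $b'$ equal $b''$ on the columns $[\ell;\ell']$ and $b$ elsewhere. Splice the two runs in the same way. Since they agree near $\ell$ and $\ell'$, the spliced array satisfies (8), so it is the run of $b'$. It differs from the run of $b$ only in the columns $[0;W]$ and at depths $\sigma\ge0$. This proves (i).

The arrays $b,b'$ agree above level $j$, and at level $j$ they differ in exactly one column. Their deepest difference $o$ is therefore unique. Together with (9), this proves (ii). ∎

### 4.2. Main theorem

**Theorem 11.** *Consider the chain (1) with rational coefficients, and an integer $r\ge r_0$. The following are equivalent.*

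*(a) For every $R>0$, every finite $U\subset\mathbb Q^n$ and every $\varepsilon>0$, there is a symbolic model of range $r$ and precision $\varepsilon$.*

*(b) Conditions (C1) and (C2) hold.*

*(c) For every $R>0$ and every finite $U\subset\mathbb Q^n$, there is $C$ such that, for all $\varepsilon\in(0,1]$, there is a homogeneous symbolic model of range $r$, precision $\varepsilon$ and size at most $C\varepsilon^{-n}$.*

*If (b) fails, there is no model of range $r$ and precision 1 for*

$$R=\|\mathbf A\|+2,\qquad U=\{u\in\mathbb Z^n:|u|\le\|\mathbf A\|R+2\}.\tag{10}$$

*Proof.* Assume (b), and take $P,g$ from Proposition 9. Let $D_U$ be a common denominator for $U$. Put $\eta=1/(kD_U)$, where $k$ is the least positive integer with $(C_0+C_1)\eta\le\varepsilon$. Then $1/\eta=O(1/\varepsilon)$, so Theorem 7 and (5) give (c). Clearly, (c) implies (a).

It remains to derive (b) from a model of range $r$, size $N$ and precision 1 for (10).

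*Step 1: closing the loop.* Projecting outputs onto $X$ does not increase the error, so we may assume that $y_i=h_i(q_i)\in X$. Fix a coordinate vector $e_\alpha$. For arbitrary bits $b_i(t)$, apply the input

$$u_i(t)=-\lfloor(\mathbf Ay(t))_i\rfloor+b_i(t)e_\alpha\in U,\tag{11}$$

where the floor is taken entrywise. If the trajectory is admissible up to time $t$, then $\|x(t)-y(t)\|\le1$, and hence

$$\|x(t+1)\|\le\|\mathbf A\|\,\|x(t)-y(t)\|+2\le R.$$

Every closed-loop trajectory is therefore admissible. Since $r\ge r_0$, the variables $p_i(t)=(u_i(t),q_i(t+1))$ obey a recursion of the form (8), with $N\operatorname{card}(U)$ states.

*Step 2: necessity of (C1).* Suppose that $A(w)$ is not power bounded on a set of normalized measure $\mu>0$. By the Jordan form, $\|A(w)^t\|_2\to\infty$ on this set. Given $\Lambda>1$, choose $t_0$ such that the open set

$$\{w\in\mathbb T:\|A(w)^{t_0}\|_2>\Lambda\}$$

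has measure greater than $\mu/2$. For a large $L\ge2rt_0$, this set contains at least $\mu L/2$ of the $L$-th roots of unity.

Consider the initial states supported in $[1;L]$ with norm at most one. They form the cube $[-1,1]^{nL}$. Choose an abstract initial state for each, and apply (11) with $b=0$. Group the initial states according to the restriction of $q(0)$ to $[1-2rt_0;L+2rt_0]$. There are at most $N^{3L}$ groups.

Let $\delta$ be the difference of two states in one group. The two runs have the same outputs at time $t_0$ on $[1-rt_0;L+rt_0]$. They also agree on all inputs that can affect this interval by time $t_0$. Since the interval contains the support of $\mathbf A^{t_0}\delta$, we obtain $\|\mathbf A^{t_0}\delta\|\le2$.

Let $H$ be the block circulant matrix that represents $\mathbf A^{t_0}$ on $\mathbb Z/L\mathbb Z$. Folding the interval modulo $L$ gives $\|H\delta\|\le4$, and therefore

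$$\|\delta\|_2^2+\|H\delta\|_2^2\le20nL.$$

The singular values of $H$ are those of the matrices $A(w)^{t_0}$ with $w^L=1$. A Euclidean ball of radius $\sqrt{20k}$ in $\mathbb R^k$ has volume at most $20^k$. The displayed ellipsoid thus has volume at most $20^{nL}\Lambda^{-\mu L/2}$.

At most $N^{3L}$ translates of this ellipsoid cover the cube. Hence $2^n\le N^3\,20^n\Lambda^{-\mu/2}$, which is false for large $\Lambda$.

*Step 3: necessity of (C2).* Suppose that an undamped mode $(z,w)$ violates (C2). Proposition 5 gives an absolute value for which (3) fails. In particular $|z|_*>1$. With $\beta=-\log|w|_*/\log|z|_*$, we have $r|\beta|<1$ and

$$|z^{-t}w^i|_*=|z|_*^{-\tau(t,i)}.\tag{12}$$

Take a nonzero row vector $\lambda$ over $\mathbb Q(z,w)$ with $\lambda A(w)=z\lambda$. In (11), choose $\alpha$ so that $|\lambda_\alpha|_*$ is maximal. For a finitely supported input difference $d$, define

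$$\Gamma(d)=\sum_{t,i}z^{-t}w^i\,\lambda d_i(t).$$

If two trajectories start at the same state and their input difference $d$ is supported before time $T$, then

$$\sum_iw^i\lambda\big(x_i(T)-x_i'(T)\big)=z^{T-1}\Gamma(d).\tag{13}$$

Apply Proposition 10 to the closed loop, from any configuration and in any translate of $[0;L)^2$. The resulting input difference $d$ is integer valued and supported in that square. The feedback terms in (11) agree at $o$, so $d$ equals $\pm e_\alpha$ there. By (ii) and (12), the term of $\Gamma(d)$ at $o$ is strictly larger in $|\cdot|_*$ than every other term. Hence $\Gamma(d)\ne0$.

Up to translation, there are finitely many possible arrays $d$. Translation does not change the complex modulus of $\Gamma(d)$. Thus all these collisions satisfy

$$|\Gamma(d)|\ge\gamma\tag{14}$$

for a constant $\gamma>0$ that depends only on the chain, $r$ and $N$.

We now accumulate collisions, starting from $x(0)=0$. Put $L'=(2r+1)L$ and consider the squares

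$$(kL',lL')+[0;L)^2,\qquad0\le k,l<M.$$

All bits outside them are zero. Proceed inductively in $k$. Given the closed-loop configuration at time $kL'-1$, apply Proposition 10 separately to each square of row $k$. Up to time $kL'+L$, the regions influenced by these squares are disjoint. Switching between the two arrays of one square therefore changes the run only inside that square, independently of the other choices in the row. In particular, the configuration at time $(k+1)L'-1$ does not depend on the choices, and the induction continues.

Let $d^{k,l}$ be the input difference belonging to square $(k,l)$. By (14), applied to real or imaginary parts, there are signs $s_{k,l}$ with

$$\Big|\sum_{k,l}s_{k,l}\Gamma(d^{k,l})\Big|\ge\gamma M^2/2.$$

Making opposite choices in every square gives two trajectories with input difference $\sum_{k,l}s_{k,l}d^{k,l}$. At time $T=ML'$ their abstract states coincide, so $\|x(T)-x'(T)\|\le2$. Moreover, $x(T)-x'(T)$ is supported on at most $(2r+1)ML'$ sites.

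The left side of (13) is thus $O(M)$, while the right side has modulus at least $\gamma M^2/2$. This is a contradiction for large $M$. ∎

**Remark 12.** The order $\varepsilon^{-n}$ in (c) is optimal. The outputs of each automaton must cover $X$ to within $\varepsilon$, so $N\ge(R/\varepsilon)^n$. ⋄

**Remark 13.** Step 3 compares trajectories that differ only on an interval whose length is bounded in terms of the chain, $r$ and $N$. Steps 1 and 3 therefore apply to every sufficiently long ring with the dynamics (1). If (C2) fails, the size of any range-$r$, precision-1 model of a ring for (10) must tend to infinity with the length of the ring. ⋄

## 5. Case Study

### 5.1. Road traffic network at unit gain

Consider the traffic network of [1], with the numerical parameters used there but with exit rate zero. We allow metered entries and exits, so that $U=\{-5,0,5\}$. Each cell obeys

$$x_i^+=\tfrac23x_i+\tfrac16(x_j+x_k)+u_i\qquad\text{or}\qquad x_i^+=\tfrac23x_i+\tfrac13x_j+u_i,$$

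where $j,k$ are its in-neighbors. All nonzero gains in [1] now equal one.

Refining the grid does not make ordinary rounding work for such dynamics. On the one-way road $x_i^+=\frac23x_i+\frac13x_{i-1}$, rounding to the nearest grid point freezes every ramp whose steps have height $\eta$. The true ramp travels downstream, so the error approaches its full height.

The traffic network is not translation invariant. However, a filter that does not involve $w$ can be used on any graph.

**Proposition 14.** *On any countable index set, consider scalar subsystems $x_i^+=\sum_jA_{ij}x_j+u_i$ with*

$$A_{ij}\in D^{-1}\mathbb Z,\qquad\sum_j|A_{ij}|\le1,\qquad A_{ii}\ge\kappa,$$

*where $0<\kappa<1$, and a finite alphabet $U\subset\eta\mathbb Z$. Put $\theta=\sqrt{(1-\kappa)/\kappa}$. Construction (4) with $P=(z-1)^3$ gives a symbolic model of precision $(13+8\theta^3)\eta$. Each automaton reads only its in-neighbors and stores a grid point and one of $D^3$ residual triples.*

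*Proof.* Since the $c_s$ are constants, each automaton needs only its own residuals, and (7) remains valid. Round $x(0)$ down to the grid. The first term in (7) then has norm at most $\eta$.

Write $\mathbf A=\kappa I+(1-\kappa)\mathbf B$, where $\|\mathbf B\|\le1$. If $Y$ is binomial with parameters $t+1$ and $\kappa$, the binomial theorem gives

$$\mathbf A^t(I-\mathbf A)=\mathbb E\Big[\Big(\frac{Y}{(t+1)\kappa}-1\Big)\mathbf B^{t+1-Y}\Big].$$

The variance of $Y$ yields the classical estimate $\|\mathbf A^t(I-\mathbf A)\|\le\theta/\sqrt{t+1}$.

We have $\|G_0\|+\|G_1\|+\|G_2\|\le1+4+7$ and $G_{t+3}=\mathbf A^t(\mathbf A-I)^3$. Therefore

$$\sum_{k\ge0}\|G_k\|\le12+\theta^3\sum_{t\ge0}\big(\lfloor t/3\rfloor+1\big)^{-3/2}\le12+8\theta^3.$$

The claim follows from (7). ∎

For the traffic network, $D=6$ and $\kappa=2/3$, so the error is at most $16\eta$. The choice $\eta=0.05$ attains the precision $0.8$ that [1] obtains with exit rate $0.1$.

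### 5.2. Stability does not decide existence

The Lax–Wendroff chain has symbol $A(w)=\frac38w+\frac34-\frac18w^{-1}$. Its operator is not power bounded in the supremum norm [16]. However,

$$|A(e^{\mathrm i\vartheta})|^2=1-\tfrac34\sin^4(\vartheta/2).$$

Thus (C1) holds, and the only undamped mode is $(1,1)$, a zero of $z-1$. By Theorem 11, this chain has symbolic models of range one and of every precision.

Next, let $\zeta\in\mathbb Q(\mathrm i)\cap\mathbb T$, and let $R_\zeta$ be the corresponding rational rotation of the plane. Consider the chains of range two with symbols

$$A_\zeta(w)=\Big(1-\frac{(5w-6+5w^{-1})^2}{400}\Big)R_\zeta.$$

On $\mathbb T$, the scalar factor lies in $[9/25,1]$. It equals one exactly at $\omega^{\pm1}$, where

$$\omega=\frac{3+4\mathrm i}{5}=\frac{2+\mathrm i}{2-\mathrm i}.$$

Condition (C1) holds, and the undamped modes are $(\zeta^{\pm1},\omega^{\pm1})$, with independent signs.

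For every initial state, the Euclidean norm of the free response at each site and time is independent of $\zeta$. Since $\omega$ is not a root of unity, every finite ring is exponentially stable and has symbolic models by ordinary rounding. Nevertheless, Theorem 11 separates three cases.

- If $\zeta=1$, the polynomial $z-1$ verifies (C2). The links of the plant suffice.
- If $\zeta=\omega^k$ with $k\ge3$, the polynomial $(z-w^k)(z-w^{-k})$ verifies (C2) for $r=k$. The $(2-\mathrm i)$-adic absolute value violates (3) for every $r<k$. The least range for which Theorem 11(a) holds is exactly $k$, although the plant has range two.
- If $\zeta=(5+12\mathrm i)/13=(3+2\mathrm i)/(3-2\mathrm i)$, the $(3-2\mathrm i)$-adic absolute value gives $|\zeta|_*>1=|\omega|_*$. No finite range suffices. By Remark 13, the stable rings have no models of precision 1 for (10) with uniformly bounded size and range.

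## 6. Conclusion

In this paper, we characterized the rational linear chains that have deterministic symbolic models for all state boxes, finite rational alphabets and precisions, at every range at least that of the plant. Uniform damping can be replaced by feedback of rounding errors exactly when the symbol is power bounded almost everywhere and the undamped modes satisfy (3). The construction also covers a traffic network at unit gain. The characterization does not cover irrational coefficients, nonlinear subsystems or higher-dimensional lattices.
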